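\documentclass[aps,prx,reprint,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\n}{\mathcal{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\thn}[1]{\|#1\|_{\rm th}}

\begin{document}

\title{Exact formation of quantum processes: Coherent batteries, second laws, and uniqueness of the channel free energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free energy of a quantum channel is known to be its formation cost under Gibbs preserving superchannels when many uses are formed together and an error is tolerated. We show that neither concession is needed. A single use of any finite-dimensional channel can be formed without error from a finite, channel-dependent battery that starts and ends in pure states, and whose mean energy drops by an amount arbitrarily close to the channel free energy. The same battery is nearly optimal for all sandwiched R\'enyi free energies of order $\alpha\in[\frac12,\infty]$. Coherence is essential: for an extreme channel, every incoherent battery pays at least the max-free energy. For pure batteries, the R\'enyi free energies determine the zero-error formation rate of every channel and, apart from boundary cases, decide its catalytic formation. Finally, when all Hamiltonians are admitted, the channel free energy is the only additive monotone that reduces to the usual free energy on states.
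\end{abstract}

\maketitle

\section{Introduction}

Free energy answers two questions about a thermodynamic resource: how much work it can deliver, and how much work it takes to make. Badhani, Dhanuja G.S., and Das~\cite{BGD25a,BGD25b} carried this notion over to quantum processes. For a bath at inverse temperature $\beta$, they assign to a channel $\n$ the free energy $F^\beta[\n]=\beta^{-1}D[\n\|\mc{T}^\beta]$, where the absolutely thermal channel $\mc{T}^\beta$ replaces every input by the thermal state. They verify six axioms for this function and build a resource theory on Gibbs preserving superchannels (GPSCs), with identity channels as golden units. In this theory $F^\beta[\n]$ is the cost per use of forming many parallel uses approximately. Without error, the cost rises to the max-free energy $F^\beta_\infty[\n]$, however many uses are formed.

A golden unit holds a sharp amount of work. A general battery may hold a superposition of different amounts, and it need not be emptied when it is used. We therefore ask: \emph{how much free energy must a battery lose to run a channel once, exactly, on an unknown input?} We require that the battery end in a fixed state, uncorrelated with the output and its reference. It then keeps no record of the work that a particular input needed, and one might expect it to pay the worst case $F_\infty^\beta[\n]$. We find that it need only pay $F^\beta[\n]$.

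The question is tied to a second one: do the axioms of Ref.~\cite{BGD25a} determine the free energy? Asymptotic reversibility does not settle this. The continuity axiom comes with no control on the dimension, so it gives no information about conversions that are approximate on a growing number of uses. An exact conversion avoids this difficulty.

\begin{table*}[t]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Supply} & \textbf{Uses formed} & \textbf{Error} & \textbf{Cost per use} & \textbf{Source}\\
\midrule
Golden units & one & zero & $F_\infty^\beta[\n]$ & \cite{BGD25a,WW19}\\
Golden units & $n\to\infty$ & nonzero & $F^\beta[\n]$ & \cite{BGD25a,FGR25}\\
Incoherent battery, partly discharged ($\n$ extreme) & one & zero & $F_\infty^\beta[\n]$ & Proposition~\ref{prop:incoherent}\\
Pure battery, partly discharged & one & zero & $F^\beta[\n]$ & Theorem~\ref{thm:exact}\\
Pure three-level batteries, consumed & all large $n$ & zero & $F^\beta[\n]$ & Corollary~\ref{cor:qutrit}\\
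\bottomrule
\end{tabular}
\caption{Infimum of the free energy spent in forming a finite-dimensional channel $\n$ under Gibbs preserving superchannels. The rounding of the dimension of a golden unit to an integer is ignored.}
\label{tab:costs}
\end{table*}

\subsection{Main Results}

All systems are finite-dimensional, all Hamiltonians are allowed, and the free operations are GPSCs. We write $F_\alpha^\beta$, $\alpha\in[\frac12,\infty]$, for the sandwiched R\'enyi free energies, with $F_1^\beta=F^\beta$.

For every channel $\n$ and every $\varepsilon>0$, we construct a battery that forms one use of $\n$ exactly while passing from one pure state to another. Each $F_\alpha^\beta$ of the battery drops by at most $F_\alpha^\beta[\n]+\varepsilon$, and no battery can lose less than $F_\alpha^\beta[\n]$ (Theorem~\ref{thm:exact}). The battery depends on $\n$ and $\varepsilon$. For an extreme channel, a battery with no coherence between energy eigenspaces loses at least $F_\infty^\beta[\n]$ (Proposition~\ref{prop:incoherent}). Table~\ref{tab:costs} compares these costs.

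We then obtain second laws for the formation of channels from a given pure battery $\psi$ (Theorem~\ref{thm:laws}). If $F_\alpha^\beta(\psi)>F_\alpha^\beta[\n]$ for all $\alpha$, then $\psi$ forms $\n$ exactly with a catalyst that is returned exactly and uncorrelated. The nonstrict inequalities are necessary. Without a catalyst, the zero-error formation rate is $\inf_\alpha F_\alpha^\beta(\psi)/F_\alpha^\beta[\n]$.

Three of the six axioms, namely monotonicity, additivity, and reduction to $F^\beta$ on all states, force a function of channels to be $F^\beta$. The same holds for each $F_\alpha^\beta$ (Theorem~\ref{thm:unique}). Without the reduction axiom, every additive monotone is bounded above by a positive combination of R\'enyi free energies that agrees with it on pure states (Theorem~\ref{thm:dominate}).

\subsection{Outline}

Section~\ref{sec:prem} fixes notation. Section~\ref{sec:formation} treats exact formation and the role of coherence, and Section~\ref{sec:laws} derives the second laws. Section~\ref{sec:unique} proves uniqueness and compares our results with earlier work. We conclude in Section~\ref{sec:discussion}. The two longer proofs are in the Appendix.

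\section{Preliminaries}\label{sec:prem}

We fix $0<\beta<\infty$. Thermal states have full rank, and every full-rank state is thermal for some Hamiltonian. The parts of a composite system do not interact. For a channel $\n_{A\to B}$, let $\gamma$ be the thermal state of $B$ and $\mc{T}^\beta(\cdot)=\tr[\cdot]\gamma$. We fix a minimal Stinespring isometry $V:A\to BE$ of $\n$, so that $\tr_B[VV^\dagger]>0$. Between maps, $\mc{E}\le\mc{F}$ means that $\mc{F}-\mc{E}$ is completely positive. The operator norm is $\|\cdot\|$, and identity tensor factors are often omitted.

\textit{R\'enyi free energies}.--- For $\alpha\in[\frac12,\infty]$ we use the parameter
\begin{equation}
s=\frac1\alpha-1\in[-1,1].
\end{equation}
The sandwiched R\'enyi relative entropy is $D_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\ln\tr[(\sigma^{s/2}\rho\sigma^{s/2})^\alpha]$, with $\alpha=1,\infty$ understood as limits. It is additive, obeys data processing, and is continuous and nondecreasing in $\alpha$. It is nonincreasing in $\sigma$, and $D_\alpha(\rho\|c\sigma)=D_\alpha(\rho\|\sigma)-\ln c$~\cite{Tom16}. As in Ref.~\cite{BGD25a}, let
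\begin{equation}\label{eq:F}
F_\alpha^\beta[\n]=\beta^{-1}\sup_{\varphi}D_\alpha(\n(\varphi_{RA})\|\varphi_R\otimes\gamma),
\end{equation}
where pure states $\varphi_{RA}$ suffice. We abbreviate $d_s[\n]:=\beta F_\alpha^\beta[\n]$. As a function of $s$, this is nonnegative, nonincreasing, and lower semicontinuous. The least $\lambda$ with $\n\le\lambda\mc{T}^\beta$ is $e^{d_{-1}[\n]}$.

\textit{Batteries and conversions}.--- A battery is a state $\omega$ of a system $P$ with a thermal state $\sigma$. We regard it as a channel with one-dimensional input, so that $F_\alpha^\beta(\omega)=\beta^{-1}D_\alpha(\omega\|\sigma)$. It is incoherent if $[\omega,\sigma]=0$. For a pure battery, which we identify with its unit vector $\psi$,
\begin{equation}\label{eq:pure}
d_s(\psi)=-\frac1s\ln\bra{\psi}\sigma^s\ket{\psi},\quad d_0(\psi)=-\bra{\psi}\ln\sigma\ket{\psi}.
\end{equation}

A GPSC is a superchannel that sends the absolutely thermal channel to the absolutely thermal channel. We write $\mc{M}\to\n$ if some GPSC sends $\mc{M}$ exactly to $\n$. This relation is transitive and respects tensor products. In particular, $\omega_1\to\n\otimes\omega_2$ means that some channel $\Theta_{AP_1\to BP_2}$ satisfies
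\begin{equation}\label{eq:conv}
\begin{aligned}
\Theta(\rho\otimes\omega_1)&=\n(\rho)\otimes\omega_2,\\
\Theta(\rho\otimes\sigma_1)&=\gamma\otimes\sigma_2
\end{aligned}
\end{equation}
for all states $\rho_A$. Each $F_\alpha^\beta$ is nonincreasing under $\to$. By Eq.~\eqref{eq:F} it is superadditive, and $F_\alpha^\beta[\n\otimes\omega]=F_\alpha^\beta[\n]+F_\alpha^\beta(\omega)$. Hence Eq.~\eqref{eq:conv} implies
\begin{equation}\label{eq:converse}
F_\alpha^\beta(\omega_1)-F_\alpha^\beta(\omega_2)\ge F_\alpha^\beta[\n].
\end{equation}

A channel can also charge a battery. Given a pure $\varphi_{RA}$, restrict $R$ to the support of $\varphi_R$ and choose its Hamiltonian so that $\varphi_R$ is thermal. Feeding $\varphi$ into a channel is then a GPSC, so
\begin{equation}\label{eq:charge}
\n\to\n(\varphi),\qquad \sup_\varphi F_\alpha^\beta(\n(\varphi))=F_\alpha^\beta[\n].
\end{equation}

\section{Exact formation from a battery}\label{sec:formation}

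\begin{definition}[Battery cost]
The battery cost of order $\alpha$ of a channel $\n$ is
\begin{equation}
C_\alpha^\beta[\n]:=\inf_{\omega_1\to\n\otimes\omega_2}\left[F_\alpha^\beta(\omega_1)-F_\alpha^\beta(\omega_2)\right].
\end{equation}
\end{definition}

Our main technical result is that the bounds~\eqref{eq:converse} can all be approached together.

\begin{proposition}\label{prop:main}
Let $g:[-1,1]\to\mathbb{R}$ be lower semicontinuous, with $g(s)>d_s[\n]$ for all $s$. There are pure batteries $\psi_1,\psi_2$ such that $\psi_1\to\n\otimes\psi_2$ and
\begin{equation}
d_s(\psi_1)-d_s(\psi_2)<g(s)\quad\text{for all }s\in[-1,1].
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:main}. For a single order $s$, the battery is a ladder of equally spaced levels, and the protocol commutes with shifts of the ladder. A geometric sequence of amplitudes is an eigenvector of every shift. Away from the ends of the ladder it therefore does not reveal which shift occurred, and this lets the battery stay pure. One additional level makes the conversion exact. Ladders for finitely many orders are then superposed.

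\begin{theorem}[Exact single-use formation]\label{thm:exact}
For every channel $\n$ and every $\varepsilon>0$, there are two pure states $\psi_1,\psi_2$ of one finite-dimensional system such that $\psi_1\to\n\otimes\psi_2$ and
\begin{equation}\label{eq:exact}
F_\alpha^\beta[\n]\le F_\alpha^\beta(\psi_1)-F_\alpha^\beta(\psi_2)\le F_\alpha^\beta[\n]+\varepsilon
\end{equation}
for all $\alpha\in[\frac12,\infty]$. In particular, $C_\alpha^\beta[\n]=F_\alpha^\beta[\n]$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with $g(s)=d_s[\n]+\beta\varepsilon$, and use Eq.~\eqref{eq:converse}. To place both states in one system, take $P_1\oplus P_2$ with thermal state $\frac12(\sigma_1\oplus\sigma_2)$. Measure the sector. Apply $\Theta$ in the first sector, and prepare $\gamma\otimes\sigma_1$ in the second. This is Gibbs preserving, and the free energies of both states shift by $\beta^{-1}\ln2$.
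\end{proof}

The battery has the same Hamiltonian and zero entropy before and after. At $\alpha=1$, the difference in Eq.~\eqref{eq:exact} is thus simply its loss of mean energy.

Theorem~\ref{thm:exact} also yields two facts that we use below. The function $s\mapsto d_s[\n]$ is continuous, being a uniform limit of continuous functions. Tensoring two protocols shows that $F_\alpha^\beta$ is subadditive, and hence additive, for every $\alpha\in[\frac12,\infty]$.

The next corollary is an exact single-use version of the asymptotic work capacity of channel conversion~\cite{BGD25b}.

\begin{corollary}
For any channels $\n,\mc{M}$, the infimum of $F^\beta(\omega_1)-F^\beta(\omega_2)$ over all batteries, pure or mixed, with $\n\otimes\omega_1\to\mc{M}\otimes\omega_2$ equals $F^\beta[\mc{M}]-F^\beta[\n]$.
\end{corollary}

\begin{proof}
Monotonicity gives the lower bound. To approach it, take $\psi_1\to\mc{M}\otimes\psi_2$ from Theorem~\ref{thm:exact}, and use Eq.~\eqref{eq:charge} with $\omega_1=\psi_1$ and $\omega_2=\psi_2\otimes\n(\varphi)$.
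\end{proof}

\subsection{The role of coherence}

A channel is extreme if it is not a nontrivial convex combination of two different channels.

\begin{proposition}\label{prop:incoherent}
Let $\n$ be extreme and let $\omega_1$ be incoherent. If $\omega_1\to\n\otimes\omega_2$ for some battery $\omega_2$, then for all $\alpha\in[\frac12,\infty]$,
\begin{equation}
F_\alpha^\beta(\omega_1)-F_\alpha^\beta(\omega_2)\ge F_\infty^\beta[\n].
\end{equation}
\end{proposition}

\begin{proof}
Let $p_i$ and $q_i$ be the eigenvalues of $\omega_1$ and $\sigma_1$ in a common eigenbasis, and keep only the indices with $p_i>0$. The channels $\Theta_i=\Theta(\cdot\otimes\ket{i}\bra{i})$ satisfy
\begin{equation}\label{eq:branches}
\sum_ip_i\Theta_i=\n\otimes\omega_2,\qquad\sum_iq_i\Theta_i\le\mc{T}^\beta\otimes\sigma_2.
\end{equation}
By extremality, the $B$-marginal of each $\Theta_i$ is $\n$. Hence $\Theta_i=\Lambda_i(V\cdot V^\dagger)$ for a channel $\Lambda_i$ from $E$ to $P_2$.

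Across the cut $RB:E$, the vector $\sum_a\ket{a}_R\otimes\gamma^{-1/2}V\ket{a}$ has a leading Schmidt term $\sqrt\lambda\ket{x}\ket{e}$ with $\ln\lambda=d_{-1}[\n]$. Pass to Choi operators in Eq.~\eqref{eq:branches} and apply $\bra{x}\gamma^{-1/2}(\cdot)\gamma^{-1/2}\ket{x}$. With $\rho_i=\Lambda_i(\ket{e}\bra{e})$, this gives
\begin{equation}
\sum_ip_i\rho_i=\omega_2,\qquad\sum_iq_i\rho_i\le\lambda^{-1}\sigma_2.
\end{equation}
Data processing under the map $i\mapsto\rho_i$ now yields $D_\alpha(\omega_1\|\sigma_1)=D_\alpha(p\|q)\ge D_\alpha(\omega_2\|\sigma_2)+\ln\lambda$.
\end{proof}

The bound is attained by an energy eigenstate of thermal weight $1/\lambda$: run $\n$ on that level, and $(\lambda\mc{T}^\beta-\n)/(\lambda-1)$ on the others.

\textit{Amplitude damping}.--- Take the qubit channel with Kraus operators $N_0=\operatorname{diag}(1,2^{-1/2})$ and $N_1=2^{-1/2}\ket{0}\bra{1}$, and let $\gamma=\one/2$. It is extreme because the four operators $N_i^\dagger N_j$ are linearly independent~\cite{Cho75}. Its Choi operator has norm $3/2$, so $\beta F_\infty^\beta[\n]=\ln3$. Phase covariance and concavity of conditional entropy reduce Eq.~\eqref{eq:F} at $\alpha=1$ to diagonal input marginals. With $h_2$ the binary entropy,
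\begin{equation}
\beta F^\beta[\n]=\ln2+\max_x\left[h_2(x)-h_2(\tfrac x2)\right]=\ln(1+\sqrt2),
\end{equation}
attained at $x=1-2^{-1/2}$. A coherent battery is thus strictly cheaper even though the channel output has no energy gap.

\section{Second laws for the formation of channels}\label{sec:laws}

So far the battery was designed for the channel. To use a given pure battery, we first convert it catalytically into the designed one.

\begin{lemma}\label{lem:catalysis}
If pure batteries satisfy $d_s(\psi)>d_s(\phi)$ for all $s\in[-1,1]$, then $\psi\otimes\chi\to\phi\otimes\chi$ for some pure battery $\chi$.
\end{lemma}

The proof, in Appendix~\ref{app:catalysis}, combines an interpolation theorem of Ameur~\cite{Ame03} with the Gaussian catalysts of Mu, Pomatto, Strack, and Tamuz~\cite{MPST24}.

\begin{theorem}[Second laws]\label{thm:laws}
Let $\n$ be a channel and $\psi$ a pure battery, and let $\alpha$ range over $[\frac12,\infty]$.
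\begin{enumerate}
\item[(a)] If $F_\alpha^\beta(\psi)>F_\alpha^\beta[\n]$ for all $\alpha$, then $\psi\otimes\chi\to\n\otimes\chi$ for some pure battery $\chi$.
\item[(b)] If $\psi\otimes\omega\to\n\otimes\omega$ for some battery $\omega$, then $F_\alpha^\beta(\psi)\ge F_\alpha^\beta[\n]$ for all $\alpha$.
\item[(c)] If $\n\neq\mc{T}^\beta$ and the battery has dimension at least two, then
\begin{equation}\label{eq:rate}
\sup\left\{\frac mn:\psi^{\otimes n}\to\n^{\otimes m}\right\}=\inf_\alpha\frac{F_\alpha^\beta(\psi)}{F_\alpha^\beta[\n]}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Proposition~\ref{prop:main} with $g(s)=d_s(\psi)$ gives $\psi_1\to\n\otimes\psi_2$, with $d_s(\psi\otimes\psi_2)>d_s(\psi_1)$ for all $s$. By Lemma~\ref{lem:catalysis}, some pure $\chi'$ satisfies
\begin{equation}
\psi\otimes\psi_2\otimes\chi'\to\psi_1\otimes\chi'\to\n\otimes\psi_2\otimes\chi'.
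\end{equation}
Take $\chi=\psi_2\otimes\chi'$.

(b) This is Eq.~\eqref{eq:converse}.

(c) Monotonicity and additivity give ``$\le$''. If $m/n$ is below the infimum, then (a) gives $\psi^{\otimes n}\otimes\chi\to\n^{\otimes m}\otimes\chi$. Since $\bra{\psi}\sigma\ket{\psi}<1$, for large $n_0$ the number $q=\bra{\psi}\sigma\ket{\psi}^{n_0}$ satisfies $q\ket{\chi}\bra{\chi}\le\sigma_\chi$, where $\sigma_\chi$ is the thermal state of the catalyst. Test for $\psi^{\otimes n_0}$, and prepare $\chi$ on success and $(\sigma_\chi-q\ket{\chi}\bra{\chi})/(1-q)$ on failure. This shows $\psi^{\otimes n_0}\to\chi$. Using the catalyst $k$ times and discarding it gives $\psi^{\otimes(n_0+kn)}\to\n^{\otimes km}$. Let $k\to\infty$.
\end{proof}

For many uses, a superposition of just two energies is enough to reach the cost $F^\beta[\n]$, and nothing has to be returned.

\begin{corollary}\label{cor:qutrit}
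For every channel $\n$ and $\varepsilon>0$, there is a pure three-level battery $\psi$ with $F^\beta(\psi)\le F^\beta[\n]+\varepsilon$ such that $\psi^{\otimes n}\to\n^{\otimes n}$ for all large $n$.
\end{corollary}

\begin{proof}
Put $w_0=d_0[\n]+\beta\varepsilon/2$. By continuity there is $s_0\in(0,1)$ with $d_s[\n]<w_0$ for $s\ge-s_0$. For large $w_1$, give two levels the thermal weights $e^{-w_0}$ and $e^{-w_1}$, and give the remaining weight to a third. Let $\psi$ have populations $1-w_1^{-2}$, $w_1^{-2}$, and $0$. Then $d_0(\psi)\le w_0+1/w_1$ and $d_s(\psi)\ge w_0$ for all $s$. For $s\le-s_0$ we have $d_s(\psi)\ge w_1-2s_0^{-1}\ln w_1$, which exceeds $d_{-1}[\n]$ for large $w_1$. So $d_s(\psi)>d_s[\n]$ throughout. By continuity the rate~\eqref{eq:rate} exceeds one, and the claim follows by working in blocks and discarding the surplus. The case $\n=\mc{T}^\beta$ is trivial.
\end{proof}

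\section{Uniqueness of the dynamical free energy}\label{sec:unique}

Let $f$ be a real function on finite-dimensional channels with arbitrary output Hamiltonians. In the numbering of Ref.~\cite{BGD25a}, we need three axioms.
\begin{enumerate}
\item[(A1)] If $\mc{M}\to\n$, then $f[\n]\le f[\mc{M}]$.
\item[(A2)] On states, $f$ equals a prescribed free energy.
\item[(A5)] $f[\n\otimes\mc{M}]=f[\n]+f[\mc{M}]$.
\end{enumerate}
Faithfulness, continuity, and convexity are not assumed.

\begin{theorem}[Uniqueness]\label{thm:unique}
Fix $\alpha\in[\frac12,\infty]$. If $f$ satisfies (A1) and (A5) and equals $F_\alpha^\beta$ on all states, then $f[\n]=F_\alpha^\beta[\n]$ for every channel $\n$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:charge} gives $f[\n]\ge F_\alpha^\beta[\n]$. With the batteries of Theorem~\ref{thm:exact},
\begin{equation}\label{eq:upper}
f[\n]=f[\n\otimes\psi_2]-f(\psi_2)\le f(\psi_1)-f(\psi_2),
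\end{equation}
and the right side is at most $F_\alpha^\beta[\n]+\varepsilon$.
\end{proof}

It matters that (A2) covers coherent states. The Belavkin--Staszewski relative entropy of channels is additive and monotone, and it agrees with $D$ on commuting states~\cite{FF21,Gou21}. For our amplitude damping example, its closed formula~\cite{FF21} gives $\ln3$ rather than $\ln(1+\sqrt2)$. With degenerate Hamiltonians alone, the three axioms therefore do not single out the channel entropy $\ln|B|-\beta F^\beta[\n]$ of Ref.~\cite{GW21}. Theorem~\ref{thm:unique} singles it out as the only entropy that arises from a free energy obeying these axioms for all Hamiltonians.

\begin{theorem}\label{thm:dominate}
If $f$ satisfies (A1) and (A5), there is a finite positive measure $\mu$ on $[\frac12,\infty]$ such that
\begin{equation}
f[\n]\le\int F_\alpha^\beta[\n]\,d\mu(\alpha)
\end{equation}
for every channel $\n$, with equality on pure states.
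\end{theorem}

\begin{proof}
Let $b$ be a pure state of a degenerate qubit, so that $d_s(b)=\ln2$. The axioms give $f(b)\ge0$. For pure batteries $\psi,\phi$, put $u(s)=d_s(\psi)-d_s(\phi)$. If $u<\frac mn\ln2$ everywhere, then Lemma~\ref{lem:catalysis} converts $\phi^{\otimes n}\otimes b^{\otimes m}$ catalytically into $\psi^{\otimes n}$. Hence $n[f(\psi)-f(\phi)]\le mf(b)$. It follows that
\begin{equation}
|f(\psi)-f(\phi)|\le\frac{f(b)}{\ln2}\max_s|u(s)|.
\end{equation}
So $u\mapsto f(\psi)-f(\phi)$ is well defined, additive, and bounded. It extends to the rational span of these functions and then to the closure of that span. By the Hahn--Banach theorem it extends further to a linear functional on $C[-1,1]$ of norm $f(b)/\ln2$. This norm equals its value on the constant $1$, so the functional is integration against a positive measure. This proves the equality for pure states. The inequality follows from Eqs.~\eqref{eq:exact} and \eqref{eq:upper}.
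\end{proof}

\subsection{Remarks on earlier work}

Gour~\cite{Gou21} proved that the Kullback--Leibler divergence has a unique additive monotone extension to classical channels, and that the max-relative entropy has a unique extension to quantum channels. He also identified the smallest quantum extension. The lower bound in Theorem~\ref{thm:unique} and the case $\alpha=\infty$ belong to that framework. What is new is the matching upper bound for quantum channels, relative to the thermal channel, at finite $\alpha$.

Faist, Berta, and Brand\~ao~\cite{FBB21} found the asymptotic work cost of approximately implementing a channel in a different model, where the identity channel is free. Faist~\cite{Fai26} studied implementations in that model with a variable work cost, which come with a dephasing of the process. In Theorem~\ref{thm:exact} a single use is formed and the battery leaves the process undisturbed.

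For states, the R\'enyi second laws go back to Ref.~\cite{BHN+15}, and the ordinary free energy governs approximate conversions with a correlated catalyst~\cite{SS21}. Additive monotones and exact conversions of pairs of quantum states are studied in Refs.~\cite{Rub26,Ver26,Char26}. The regularized Uhlmann theorem of Mazzola, Sutter, and Renner~\cite{MSR25} is a counterpart of Theorem~\ref{thm:exact} for many copies of a state and one order at a time. We claim no priority for the state-to-state cases of Theorem~\ref{thm:laws} or for the pure-state formula in Theorem~\ref{thm:dominate}, whose proof follows Ref.~\cite{MPST24}. Our contribution concerns channels, for which one protocol has to be exact on all inputs.

Shift-invariant protocols on a ladder are familiar from Refs.~\cite{Abe14,SSP14}. The complex powers in Lemma~\ref{lem:family} below are modeled on the interpolation approach to R\'enyi divergences and completely bounded norms~\cite{Bei13,DJKR06}.

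\section{Discussion}\label{sec:discussion}

Under Gibbs preserving superchannels, the free energy of a channel is the infimum of the mean energy that a pure battery must give up to run the channel once without error. For extreme channels, the gap between $F_\infty^\beta$ and $F^\beta$ is exactly the saving that coherence in the battery makes possible. The same construction shows that the free energy of states has only one additive monotone extension to channels.

Our batteries and catalysts are finite but may be large, and we have not optimized their size. Theorem~\ref{thm:laws} leaves open the boundary cases of catalytic formation, and it does not cover mixed batteries or general channels as sources. We also make no claim for operations narrower than GPSCs. Time-translation covariance, for instance, would make the coherence of the battery a separate resource to be accounted for.

\appendix

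\section{Detailed Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We work with unnormalized weights $\sigma_1,\sigma_2>0$ on $P_1,P_2$, and keep Eq.~\eqref{eq:pure} as the definition of $d_s$. For $X:AP_1\to BEP_2$, arrange the numbers
\begin{equation}\label{eq:realign}
\bra{b,e,j_2}(\gamma\otimes\sigma_2)^{-1/2}X\sigma_1^{1/2}\ket{a,j_1}
\end{equation}
into a matrix $\widetilde X$ with rows $(a,b,j_2)$ and columns $(e,j_1)$. Define the thermal norm $\thn{X}:=\|\widetilde X\|$. The matrix $\widetilde X\widetilde X^\dagger$ is the Choi operator of $\tr_E[X(\cdot\otimes\sigma_1)X^\dagger]$, conjugated by $(\gamma\otimes\sigma_2)^{-1/2}$. Hence $\thn{X}\le c$ is equivalent to
\begin{equation}\label{eq:cp}
\tr_E[X(\cdot\otimes\sigma_1)X^\dagger]\le c^2\,\mc{T}^\beta\otimes\sigma_2.
\end{equation}
An absent battery counts as one-dimensional with weight $1$. For $X:A\to BE$, computing $\widetilde X^\dagger\widetilde X$ gives
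\begin{equation}\label{eq:thn}
\thn{X}^2=\big\|\tr_B[\gamma^{-1/2}XX^\dagger\gamma^{-1/2}]\big\|.
\end{equation}
Note that $\thn{V}^2=e^{d_{-1}[\n]}$ by Eq.~\eqref{eq:cp}.

A \emph{scheme} consists of weights $\sigma_1,\sigma_2$, unit vectors $\psi_1,\psi_2$, and an operator $U:AP_1\to BEP_2$ such that
\begin{equation}\label{eq:scheme}
\|U\|\le1,\quad\thn{U}\le1,\quad U(\one\otimes\psi_1)=V\otimes\psi_2.
\end{equation}
Its \emph{price} is the continuous function $\Delta(s)=d_s(\psi_1)-d_s(\psi_2)$. We prove three lemmas and then the proposition.

\begin{lemma}\label{lem:normalize}
For every scheme and every $\delta>0$, there are pure batteries with $\psi_1\to\n\otimes\psi_2$ and $d_s(\psi_1)-d_s(\psi_2)=\Delta(s)+\delta$ for all $s$.
\end{lemma}

\begin{proof}
Add an unoccupied level to each $P_i$. Define thermal states $\sigma_1'=ce^{-\delta}\sigma_1\oplus r_1$ and $\sigma_2'=c\sigma_2\oplus r_2$, where $r_1,r_2$ are fixed by normalization. Choose $c>0$ so small that $r_1,r_2>0$ and $e^{-\delta}+c\tr\sigma_1\le1$. The price increases by $\delta$. The channel
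\begin{equation}
\Theta_0(\rho)=\tr_E[U\rho U^\dagger]+\tr[(\one-U^\dagger U)\rho]\,\gamma\otimes\sigma_2'
\end{equation}
satisfies $\Theta_0(\cdot\otimes\psi_1)=\n\otimes\psi_2$, because $V\otimes\psi_2$ is an isometry. The map $\mc{E}=\Theta_0(\cdot\otimes ce^{-\delta}\sigma_1)$ multiplies traces by $1-r_1$. By Eq.~\eqref{eq:cp},
\begin{equation}
\mc{E}\le(e^{-\delta}+c\tr\sigma_1)\,\mc{T}^\beta\otimes\sigma_2'\le\mc{T}^\beta\otimes\sigma_2'.
\end{equation}
Thus $(\mc{T}^\beta\otimes\sigma_2'-\mc{E})/r_1$ is a channel. Measure whether the battery is in the new level. Apply this channel if it is, and $\Theta_0$ otherwise. Both conditions in Eq.~\eqref{eq:conv} then hold.
\end{proof}

\begin{lemma}\label{lem:family}
Let $\delta\in(0,1]$ and $s\in(-1,0)\cup(0,1]$. Put $d=d_s[\n]+\delta$ and $\kappa=e^{-|s|d/2}$. There are $h>0$, an integer $K\ge1$, and operators $X_k:A\to BE$ such that $X(z)=\sum_{|k|\le K}e^{-hkz}X_k$ satisfies
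\begin{equation}\label{eq:lines}
\|X(iy)\|\le1,\qquad\thn{X(\tfrac12+iy)}\le1
\end{equation}
for all real $y$, and
\begin{equation}\label{eq:point}
\begin{aligned}
X(|s|/2)&=\kappa V&&\text{if }s<0,\\
V^\dagger X(s/2)&=\kappa\one&&\text{if }s>0.
\end{aligned}
\end{equation}
For fixed $\n$ and $\delta$, the product $hK$ can be bounded independently of $s\in(0,1]$.
\end{lemma}

\begin{proof}
\textit{A nearly optimal input}.--- Let $\alpha=1/(1+s)$ and $n=|A|$. For $\Omega>0$ on $A$, the operator
\begin{equation}
\mc{L}(\Omega)=\tr_B[\gamma^{s/2}V\Omega V^\dagger\gamma^{s/2}]
\end{equation}
is positive definite by minimality of $V$. For the state $\tau=\Omega^\alpha/\tr\Omega^\alpha$, set
\begin{equation}
r(\tau)=\frac1{\alpha-1}\ln\frac{\tr[\mc{L}(\Omega)^\alpha]}{\tr\Omega^\alpha}.
\end{equation}
If $\varphi_{RA}$ purifies $\tau$, the vector $(\varphi_R\otimes\gamma)^{s/2}V\ket{\varphi}$ has $E$-marginal $\mc{L}(\tau^{1+s})$. Its $RB$-marginal has the same nonzero eigenvalues. So $r(\tau)=D_\alpha(\n(\varphi)\|\varphi_R\otimes\gamma)$, and $0\le r(\tau)\le d_s[\n]$.

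Let $\theta=\delta/(8\alpha n)$. The function $r(\tau)+\theta\ln\det\tau$ tends to $-\infty$ at the boundary of the state space, so it has a full-rank maximizer $\tau$. At this point put
\begin{equation}
\Phi=\mc{L}(\tau^{1+s}),\quad Q=\tr\Phi^\alpha,\quad Z=\Phi^\alpha/Q,
\end{equation}
and $r=r(\tau)$, $G=\gamma\otimes Z^{-1}$. The gradient with respect to $\Omega$ vanishes at $\Omega=\tau^{1+s}$, which reads
\begin{equation}\label{eq:stationary}
\frac{Q^{-1}\mc{L}^\dagger(\Phi^{\alpha-1})-\tau^{-s}}{\alpha-1}+\theta\left(\tau^{-1-s}-n\tau^{-s}\right)=0.
\end{equation}
Define
\begin{align}
W_0&=Q^{-1/2}(\gamma^{s/2}\otimes\Phi^{(\alpha-1)/2})V\tau^{s/2}\nonumber\\
&=e^{sr/2}G^{s/2}V\tau^{s/2}.\label{eq:W0}
\end{align}
Then $\tr_B[W_0\tau W_0^\dagger]=Z$. Conjugating Eq.~\eqref{eq:stationary} by $\tau^{s/2}$ gives
\begin{equation}
C:=W_0^\dagger W_0=m\one+(1-\alpha)\theta\tau^{-1},
\end{equation}
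where $m=1-s\delta/8$. In particular, $C$ commutes with $\tau$.

If $s<0$, then $m>1$ and $C\le m\one$, and we put $W=W_0/m$. If $s>0$, then $m<1$ and $C\ge m\one$, and we put $W=mW_0C^{-1}$. In both cases,
\begin{equation}\label{eq:W}
\|W\|\le1,\qquad\tr_B[W\tau W^\dagger]\le Z.
\end{equation}
Let $S=G^{|s|/2}W\tau^{|s|/2}$. By Eq.~\eqref{eq:W0}, $S=m^{-1}e^{-|s|r/2}V$ in the first case, and $V^\dagger S=me^{-sr/2}\one$ in the second. Both scalars are at least $e^{-|s|\delta/4}e^{-|s|d_s[\n]/2}$, which exceeds $\kappa$. Multiply $W$, and with it $S$, by a number less than one so that the scalar equals $\kappa$. Both inequalities in Eq.~\eqref{eq:W} become strict.

\textit{Rounding}.--- Obtain $\gamma_h,\tau_h,Z_h$ by rounding the eigenvalues of $\gamma,\tau,Z$ down to integer powers of $e^h$. Put $G_h=\gamma_h\otimes Z_h^{-1}$ and $W_h=G_h^{-|s|/2}S\tau_h^{-|s|/2}$. For sufficiently small $h\le1$, Eq.~\eqref{eq:W} holds for $W_h,\tau_h,Z_h$ by continuity. The function
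\begin{equation}
X(z)=G_h^z\,W_h\,\tau_h^z
\end{equation}
has the required form. It satisfies Eq.~\eqref{eq:point} because $X(|s|/2)=S$, and $\|X(iy)\|=\|W_h\|\le1$. For $z=\frac12+iy$, the operator $\gamma^{-1/2}\gamma_h^z$ is a contraction on $B$. Therefore
\begin{align}
&\tr_B[\gamma^{-1/2}X(z)X(z)^\dagger\gamma^{-1/2}]\nonumber\\
&\qquad\le Z_h^{-z}\tr_B[W_h\tau_hW_h^\dagger]Z_h^{-\bar z}\le\one,
\end{align}
and Eq.~\eqref{eq:lines} follows from Eq.~\eqref{eq:thn}.

\textit{Uniformity}.--- We may take $hK\le\|\ln\gamma\|+\|\ln\tau\|+\|\ln Z\|+4$. Let $s\in(0,1]$, so that $\theta\ge\delta/(8n)$. Comparing $\tau$ with the maximally mixed state gives $\ln\det\tau\ge-d_{-1}[\n]/\theta-n\ln n$. Thus $\tau\ge c\one$ with $c>0$ independent of $s$, and $\Phi\ge c^2\lambda_{\min}(\gamma)\tr_B[VV^\dagger]$. Finally, $Q=e^{(\alpha-1)r}\le1$ gives $\Phi^\alpha\le Z\le\one$, which bounds $\|\ln Z\|$ uniformly.
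\end{proof}

\begin{lemma}\label{lem:single}
For every $s\in[-1,1]$ and $\delta\in(0,1]$, there is a scheme with $\Delta(s)\le d_s[\n]+3\delta$.
\end{lemma}

\begin{proof}
For $s=-1$, take one-dimensional batteries with weights $\thn{V}^{-2}$ and $1$, and $U=V$.

For the other orders we use Lemma~\ref{lem:family} and a ladder of levels $\ket{j}$, $j\in\mathbb{Z}$, with weights $e^{-hj}$. Let $Y$ be a compression of
\begin{equation}
\sum_{|k|\le K}X_k\otimes\sum_j\ket{j-k}\bra{j}
\end{equation}
to finite intervals of input and output levels. Then $Y$ is a submatrix of the block Laurent matrix with symbol $X(iy)$. In Eq.~\eqref{eq:realign} the weights multiply $X_k$ by $e^{-hk/2}$, so $\widetilde Y$ is a submatrix of the block Laurent matrix with symbol $\widetilde X(\frac12+iy)$. The norm of a block Laurent matrix is the supremum of the norm of its symbol. Hence Eq.~\eqref{eq:lines} gives
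\begin{equation}\label{eq:Y}
\|Y\|\le1,\qquad\thn{Y}\le1.
\end{equation}
Below, $L>2K$ is an integer and $\nu$ is a normalizing constant.

\textit{The case $0<s\le1$}.--- Let $P_2$ consist of the levels $-L\le j\le0$, and let $\psi_2=\nu\sum_je^{shj/2}\ket{j}$. Let $Y$ map the levels $-L+K\le j\le-K$ into $P_2$, and write $J=V\otimes\psi_2$. The component of $Y^\dagger J$ on level $j$ is $\nu e^{shj/2}X(s/2)^\dagger V$. By Eq.~\eqref{eq:point},
\begin{equation}
Y^\dagger J=\one\otimes\xi,\qquad\xi=\kappa\nu\sum_{j=-L+K}^{-K}e^{shj/2}\ket{j}.
\end{equation}
Put $\eta=1-\|\xi\|^2>0$ and $\Pi=\one-YY^\dagger\ge0$. Then $J^\dagger\Pi J=\eta\one$, so $\eta^{-1/2}\Pi^{1/2}J$ is an isometry. Consequently $Y_*=\eta^{-1/2}\Pi J$ satisfies $Y_*Y_*^\dagger\le\Pi$. Form $P_1$ by adding a level $\ket{*}$ to the input levels, and set
\begin{equation}
\psi_1=\xi+\sqrt\eta\ket{*},\qquad U=Y+Y_*\otimes\bra{*}.
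\end{equation}
We get $UU^\dagger=YY^\dagger+Y_*Y_*^\dagger\le\one$ and $U(\one\otimes\psi_1)=YY^\dagger J+\Pi J=J$.

All ladder weights in use are at least $1$. So $\thn{J}\le\thn{V}$, and $\thn{Y(\one\otimes\xi)}\le1$ by Eq.~\eqref{eq:Y}. Since $\Pi J=J-Y(\one\otimes\xi)$, we obtain $\thn{Y_*}\le\eta^{-1/2}(\thn{V}+1)$. Now give the ladder levels of $P_1$ the weights $e^{-\delta}e^{-hj}$, and give $\ket{*}$ the weight $c\eta$, where
\begin{equation}
c=\frac{1-e^{-\delta}}{(\thn{V}+1)^2}.
\end{equation}
The two parts of $U$ contribute at most $e^{-\delta}$ and $1-e^{-\delta}$ times $\mc{T}^\beta\otimes\sigma_2$ to Eq.~\eqref{eq:cp}. Thus $\thn{U}\le1$, and we have a scheme. Its moments are
\begin{align}
\bra{\psi_2}\sigma_2^s\ket{\psi_2}&=\nu^2(L+1),\\
\bra{\psi_1}\sigma_1^s\ket{\psi_1}&\ge e^{-s\delta}\kappa^2\nu^2(L+1-2K).
\end{align}
Therefore
\begin{equation}\label{eq:price}
\Delta(s)\le d_s[\n]+2\delta+\frac1{|s|}\ln\frac{L+1}{L+1-2K},
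\end{equation}
and it suffices to take $L$ large.

\textit{The case $s=0$}.--- Use the preceding scheme for a small order $s'>0$, with $d=d_{s'}[\n]+\delta\le d_0[\n]+\delta$, and let $L\to\infty$. The populations of $\psi_2$ become geometric, and $d_0(\psi_2)\to-b$ with $b=h/(e^{s'h}-1)\le1/s'$. The normalized populations of $\xi$ tend to the same distribution shifted down by $K$ levels. In the limit $\eta=1-e^{-s'(d+hK)}$, so $\eta b\le d+hK$ and
\begin{align}
\lim_{L\to\infty}\Delta(0)&=(1-\eta)(\delta-hK-b)-\eta\ln(c\eta)+b\nonumber\\
&\le d+\delta+\eta hK-\eta\ln(c\eta).
\end{align}
Since $hK$ is bounded independently of $s'$, the last two terms vanish as $s'\to0$. Choose $s'$ small and then $L$ large.

\textit{The case $-1<s<0$}.--- Let $P_1$ consist of the levels $0\le j\le L$, and let $\psi_1=\nu\sum_je^{shj/2}\ket{j}$. Let $Y$ map $P_1$ to the levels $K\le j\le L-K$, and now write $J=\one\otimes\psi_1$. The component of $YJ$ on level $j$ is $\nu e^{shj/2}X(|s|/2)$, so
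\begin{equation}
YJ=V\otimes\xi,\qquad\xi=\kappa\nu\sum_{j=K}^{L-K}e^{shj/2}\ket{j}.
\end{equation}
Put $\eta=1-\|\xi\|^2>0$ and $\Pi=\one-Y^\dagger Y$, so that again $J^\dagger\Pi J=\eta\one$. Form $P_2$ by adding a level $\ket{*}$ to the output levels, and set
\begin{equation}
\begin{aligned}
\psi_2&=\xi+\sqrt\eta\ket{*},\\
U&=Y+\eta^{-1/2}(V\otimes\ket{*})J^\dagger\Pi.
\end{aligned}
\end{equation}
Then $UJ=V\otimes\psi_2$ and $U^\dagger U=Y^\dagger Y+\eta^{-1}\Pi JJ^\dagger\Pi\le\one$. Give the levels of $P_1$ the weights $e^{-\delta}e^{-hj}$, so that $\thn{Y}\le e^{-\delta/2}$. Give $\ket{*}$ a weight so large that the second term of $U$ has thermal norm at most $1-e^{-\delta/2}$. This is a scheme, with
\begin{align}
\bra{\psi_1}\sigma_1^s\ket{\psi_1}&=e^{|s|\delta}\nu^2(L+1),\\
\bra{\psi_2}\sigma_2^s\ket{\psi_2}&\ge\kappa^2\nu^2(L+1-2K).
\end{align}
Equation~\eqref{eq:price} follows again.
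\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:single}, each point of $[-1,1]$ has a scheme whose price there is below $g$. Prices are continuous and $g$ is lower semicontinuous, so a positive margin persists on a neighborhood. By compactness and the Lebesgue number lemma, there are $\delta,a>0$, finitely many points $s_i$, and schemes with prices $\Delta_i$ such that every $s$ is within $a/2$ of some $s_i$ and
\begin{equation}
\Delta_i(s)\le g(s)-3\delta\quad\text{whenever }|s-s_i|\le a.
\end{equation}

For $M>0$, let $q_i\propto e^{-Ms_i^2}$ be a probability distribution. Define $U=\bigoplus_iU^{(i)}$ and, for $l=1,2$,
\begin{equation}
\psi_l=\bigoplus_i\sqrt{q_i}\,\psi_l^{(i)},\qquad\sigma_l=\bigoplus_ie^{2Ms_i}\sigma_l^{(i)}.
\end{equation}
All summands use the same $V$, so Eq.~\eqref{eq:scheme} holds for the direct sum. Its price satisfies $e^{-s\Delta(s)}=\sum_i\pi_i(s)e^{-s\Delta_i(s)}$, with probabilities
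\begin{equation}
\pi_i(s)\propto e^{-M(s-s_i)^2}\bra{\psi_2^{(i)}}(\sigma_2^{(i)})^s\ket{\psi_2^{(i)}}.
\end{equation}
The indices with $|s-s_i|>a$ have total probability $O(e^{-3Ma^2/4})$, uniformly in $s$. Moreover, $e^{\Delta(s)}$ is the power mean of order $-s\le1$ of the numbers $e^{\Delta_i(s)}$, with $s=0$ covered by continuity. Hence
\begin{equation}
e^{\Delta(s)}\le\sum_i\pi_i(s)e^{\Delta_i(s)}\le e^{g(s)-3\delta}+O(e^{-3Ma^2/4}).
\end{equation}
Since $g>0$, a large $M$ gives $\Delta\le g-2\delta$ everywhere. Lemma~\ref{lem:normalize} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:catalysis}}\label{app:catalysis}

The existence of the operator $C$ in the next proof is the finite-dimensional case of Ameur's theorem on Hilbert couples~\cite{Ame03}. We include a short argument for completeness.

\begin{lemma}\label{lem:ameur}
Let $\psi,\phi$ be pure batteries with thermal states $\sigma,\sigma'$. If
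\begin{equation}\label{eq:resolvent}
\bra{\phi}(\sigma'+t)^{-1}\ket{\phi}\le k(t):=\bra{\psi}(\sigma+t)^{-1}\ket{\psi}
\end{equation}
for all $t>0$, then $\psi\to\phi$.
\end{lemma}

\begin{proof}
We claim that some $C$ with $C\psi=\phi$ satisfies $CC^\dagger\le\one$ and $C\sigma C^\dagger\le\sigma'$. The Hermitian pairs that dominate $(CC^\dagger,C\sigma C^\dagger)$ for some $C$ with $C\psi=\phi$ form a closed, convex, upward closed set. If $(\one,\sigma')$ lies outside it, separation gives $M_0,M_1\ge0$ with
\begin{equation}\label{eq:separate}
\tr[M_0+M_1\sigma']<\inf_{C\psi=\phi}\tr[M_0CC^\dagger+M_1C\sigma C^\dagger].
\end{equation}
Adding small multiples of $\one$, we may assume $M_0,M_1>0$. Then there are a basis $e_i$, not necessarily orthogonal, and numbers $t_i>0$ with $M_1=\sum_i\ket{e_i}\bra{e_i}$ and $M_0=\sum_it_i\ket{e_i}\bra{e_i}$. Define $C$ by
\begin{equation}
C^\dagger e_i=\frac{\langle\phi|e_i\rangle}{k(t_i)}(\sigma+t_i)^{-1}\psi.
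\end{equation}
This gives $C\psi=\phi$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:resolvent}, the trace on the right of Eq.~\eqref{eq:separate} is
\begin{equation}
\sum_i\frac{|\langle\phi|e_i\rangle|^2}{k(t_i)}\le\sum_i\bra{e_i}(\sigma'+t_i)\ket{e_i}.
\end{equation}
The last sum is the left side of Eq.~\eqref{eq:separate}, a contradiction.

Choose a state $\zeta$ with $\sigma'-C\sigma C^\dagger=(1-\tr[C\sigma C^\dagger])\zeta$. The channel $\rho\mapsto C\rho C^\dagger+\tr[(\one-C^\dagger C)\rho]\zeta$ sends $\psi$ to $\phi$ and $\sigma$ to $\sigma'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:catalysis}]
Let $w_\psi$ be the outcome of measuring $-\ln\sigma$ in the state $\psi$, and similarly for other pure batteries. With $\ell(y)=(1+e^{-y})^{-1}$ and $x=\ln t$, we have $tk(t)=\mathbb{E}\,\ell(x+w_\psi)$. Put
\begin{equation}
u(y)=\Pr[w_\psi>y]-\Pr[w_\phi>y],
\end{equation}
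which vanishes outside some interval $[-y_0,y_0]$. Let $\mu$ be the law of $w_\chi$ for the catalyst to be chosen, and let $p(x)=\int\ell'(x+w)\,d\mu(w)$. By Lemma~\ref{lem:ameur} and integration by parts, it suffices to arrange
\begin{equation}\label{eq:positive}
\int p(x+y)u(y)\,dy\ge0\quad\text{for all real }x.
\end{equation}
The hypothesis gives
\begin{equation}\label{eq:laplace}
\int e^{-sy}u(y)\,dy=\frac{e^{-sd_s(\phi)}-e^{-sd_s(\psi)}}{s}>0
\end{equation}
for $s\in[-1,1]$, where the value at $s=0$ is $d_0(\psi)-d_0(\phi)$. By compactness this integral has a positive lower bound.

First let $\mu$ be a centered Gaussian of variance $M$. From $|\ell''|\le\ell'$ we get $|(\ln p)'|\le1$. The function $p$ is log-concave, as a convolution of log-concave functions. The function $e^{x^2/2M}p(x)$ is log-convex, as the Laplace transform of a positive function. Hence $-1/M\le(\ln p)''\le0$. With $s=-(\ln p)'(x)\in[-1,1]$, it follows that
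\begin{equation}
p(x+y)=p(x)e^{-sy}\left[1+O(y_0^2/M)\right]
\end{equation}
uniformly in $x$ and $|y|\le y_0$. For large $M$, Eq.~\eqref{eq:laplace} therefore implies Eq.~\eqref{eq:positive}. It continues to do so if $p$ is changed by a sufficiently small uniform relative error.

We have $e^{-|w|}\le\ell'(x+w)/\ell'(x)\le e^{|w|}$ for all $x,w$. Conditioning $\mu$ on a large interval and rounding to a fine grid thus changes $p$ by an arbitrarily small uniform relative error. We obtain a finitely supported $\mu$ that satisfies Eq.~\eqref{eq:positive}. Take $\chi=\sum_w\sqrt{\mu(w)}\ket{w}$, with thermal weights proportional to $e^{-w}$. Normalizing these weights only translates $\mu$, which does not affect Eq.~\eqref{eq:positive}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGD25a} H. Badhani, Dhanuja G.S., and S. Das, Thermodynamics of quantum processes: An operational framework for free energy and reversible athermality, arXiv:2510.12790.

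\bibitem{BGD25b} H. Badhani, Dhanuja G.S., and S. Das, Thermodynamic work capacity of quantum information processing, arXiv:2510.23731.

\bibitem{WW19} X. Wang and M. M. Wilde, Resource theory of asymmetric distinguishability for quantum channels, Phys. Rev. Research \textbf{1}, 033169 (2019).

\bibitem{FGR25} O. Fawzi, L. Gao, and M. Rahaman, Asymptotic equipartition theorems in von Neumann algebras, Ann. Henri Poincar\'e (2025), doi:10.1007/s00023-025-01545-3.

\bibitem{Tom16} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016).

\bibitem{Cho75} M.-D. Choi, Completely positive linear maps on complex matrices, Linear Algebra Appl. \textbf{10}, 285 (1975).

\bibitem{Ame03} Y. Ameur, The Calder\'on problem for Hilbert couples, Ark. Mat. \textbf{41}, 203 (2003).

\bibitem{MPST24} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, Monotone additive statistics, Econometrica \textbf{92}, 995 (2024).

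\bibitem{FF21} K. Fang and H. Fawzi, Geometric R\'enyi divergence and its applications in quantum channel capacities, Commun. Math. Phys. \textbf{384}, 1615 (2021).

\bibitem{Gou21} G. Gour, Uniqueness and optimality of dynamical extensions of divergences, PRX Quantum \textbf{2}, 010313 (2021).

\bibitem{GW21} G. Gour and M. M. Wilde, Entropy of a quantum channel, Phys. Rev. Research \textbf{3}, 023096 (2021).

\bibitem{FBB21} P. Faist, M. Berta, and F. G. S. L. Brand\~ao, Thermodynamic implementations of quantum processes, Commun. Math. Phys. \textbf{384}, 1709 (2021).

\bibitem{Fai26} P. Faist, Universal thermodynamic implementation of a process with a variable work cost, arXiv:2601.20155.

\bibitem{BHN+15} F. Brand\~ao, M. Horodecki, N. Ng, J. Oppenheim, and S. Wehner, The second laws of quantum thermodynamics, Proc. Natl. Acad. Sci. USA \textbf{112}, 3275 (2015).

\bibitem{SS21} N. Shiraishi and T. Sagawa, Quantum thermodynamics of correlated-catalytic state conversion at small scale, Phys. Rev. Lett. \textbf{126}, 150502 (2021).

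\bibitem{Rub26} R. Rubboli, Maximal R\'enyi relative entropy for $\alpha>2$, arXiv:2608.01124.

\bibitem{Ver26} F. Verhagen, Classical and quantum information measures characterizing convertibility: An axiomatic approach, arXiv:2610.16267.

\bibitem{Char26} Characterization of additive quantum R\'enyi divergences, arXiv:2612.50025.

\bibitem{MSR25} G. Mazzola, D. Sutter, and R. Renner, Uhlmann's theorem for relative entropies, arXiv:2502.01749.

\bibitem{Abe14} J. {\AA}berg, Catalytic coherence, Phys. Rev. Lett. \textbf{113}, 150402 (2014).

\bibitem{SSP14} P. Skrzypczyk, A. J. Short, and S. Popescu, Work extraction and thermodynamics for individual quantum systems, Nat. Commun. \textbf{5}, 4185 (2014).

\bibitem{Bei13} S. Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality, J. Math. Phys. \textbf{54}, 122202 (2013).

\bibitem{DJKR06} I. Devetak, M. Junge, C. King, and M. B. Ruskai, Multiplicativity of completely bounded $p$-norms implies a new additivity result, Commun. Math. Phys. \textbf{266}, 37 (2006).

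\end{thebibliography}

\end{document}
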